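# How much shrinkage does Albert and Chib's algorithm need? Lower bounds for designs with small leverages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a $\mathrm N(v,Q^{-1})$ prior, the relaxation time of Albert and Chib's algorithm for probit regression is at most $1+\Lambda$, where $\Lambda=\lambda_{\max}(XQ^{-1}X^T)$. Qin and Hobert suggested that a bound on $\Lambda$ may be necessary for stable convergence, and proved this for one observation and $v=0$. We study $T$, the relaxation time for the least favorable response vector. Let $h$ be the largest leverage. We show that, for all designs with $h\le(\log n)^{-C}$ and all prior means, $T$ is bounded if and only if $\Lambda$ is. The rate of growth depends on the prior mean. If $v=0$ and $h\le(\Lambda\log n)^{-C}$, then $T\ge c\Lambda/\log^2n$, so the upper bound is nearly attained by every such design. For arbitrary $v$, we prove that $T\ge c\log^{3/2}\min(\Lambda,1/h)$ once this minimum exceeds $(\log n)^C$. An example with two covariates shows that the exponent $3/2$ is exact.

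## 1 Introduction

Convergence complexity analysis asks how the convergence rate of a Monte Carlo Markov chain behaves as the data set grows. Most of its results give sufficient conditions for the rate to stay away from 1. This article asks how far one such condition can be weakened.

Let $X$ be an $n\times p$ matrix with rows $X_i^T$. Given $\beta$, let $Y_1,\dots,Y_n\in\{-1,1\}$ be independent with $\mathbb P(Y_i=y)=\Phi(yX_i^T\beta)$. The prior is $\mathrm N(v,Q^{-1})$, with $Q$ positive definite. Put $\Sigma=X^TX+Q$. One iteration of the algorithm of Albert and Chib (1993) has two steps.

1. Draw independent $Z_i\sim \mathrm N(X_i^T\beta,1)$, conditioned on $Y_iZ_i>0$.
2. Draw $\beta\sim\mathrm N\big(\Sigma^{-1}(X^TZ+Qv),\Sigma^{-1}\big)$.

Let $K$ be the transition function and $\Pi_Y$ the posterior. The geometric convergence rate $\rho_*(Y)$ is the infimum of those $\rho$ for which, with some finite function $M$,
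$$\|K^m(\beta,\cdot)-\Pi_Y\|_{\rm TV}\le M(\beta)\rho^m\quad\text{for all }\beta\text{ and }m.\tag{1}$$
The quantities of interest are
$$T=\max_{Y}\frac1{1-\rho_*(Y)},\qquad \Lambda=\lambda_{\max}(XQ^{-1}X^T),\qquad h=\max_iX_i^T\Sigma^{-1}X_i .$$
We write $\Lambda_*=\min(\Lambda,1/h)$ and $\ell=2+\log n$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants.

Geometric ergodicity was established by Roy and Hobert (2007) for the flat prior, and by Chakraborty and Khare (2017) for normal priors. Qin and Hobert (2019) showed that, for fixed $n$ and $X$ of full row rank, $\rho_*$ stays away from 1 as $p\to\infty$ if $\Lambda$ is bounded. This is their condition (B2), and their bound holds for every $Y$ and $v$. They suggested that (B2) may be necessary, and verified this for $n=1$ and $v=0$.

Upper bounds with $n$ and $p$ both large were obtained by Qin and Hobert (2022), Lee and Zhang (2024), and Ascolani and Zanella (2025). The last of these gives $T\lesssim1+\Lambda$ for all designs. Chak, Rico and Zanella (2026) bound the condition number of the likelihood for non-separated data.

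The lower bounds we know of for large $n$ concern the intercept-only model with highly imbalanced responses (Johndrow et al., 2019; Ascolani and Zanella, 2025, Proposition 8). They show that the upper bound is nearly attained by one design. They leave open whether other designs are stable for all responses when (B2) fails. We prove three results on this question.

* **Necessity.** Along any sequence of problems in which $n$ is bounded or $h\le\ell^{-C}$, $T$ is bounded if and only if (B2) holds (Corollary 8).
* **Centered priors.** If $Xv=0$ and $h\le(\Lambda\ell)^{-C}$, then $T\gtrsim\Lambda/\ell^2$. If $Xv=0$ and $\Lambda_*\ge\ell^C$, then $T\ge\Lambda_*^c$ (Theorem 5).
* **Arbitrary prior means.** If $\Lambda_*\ge\ell^C$, then $T\gtrsim(\log\Lambda_*)^{3/2}$ (Theorem 7). There are problems in this class, with $p=2$ and $\Lambda_*=\Lambda\to\infty$, for which $T\lesssim(\log\Lambda)^{3/2}$ (Theorem 10).

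Thus the bound $1+\Lambda$ can be far too large for all $2^n$ response vectors at once, but for designs with small leverages it still identifies exactly when $T$ is bounded.

The leverage condition involves no model for the covariates. Since $h$ is at most the largest diagonal entry of the hat matrix, it holds for every prior when those entries are $O(p/n)$ and $p\le n/\ell^{C}$. It can fail when $p$ is proportional to $n$, and we do not settle that case. Our results concern the worst response vector, and we have not optimized the constants in the exponents.

The method treats the responses as controls. Each one exerts a force on the posterior, and we show that random responses can realize any prescribed forces within certain limits. It then remains to steer the posterior to a place where the likelihood has little curvature.

Section 2 relates $T$ to curvature, and Section 3 states the realization result. Sections 4 and 5 treat centered and arbitrary prior means. Standard facts and two technical proofs are in the Appendix.

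## 2 Relaxation Time and Curvature

Put $x=Q^{1/2}(\beta-v)$ and $A=XQ^{-1/2}$, with rows $a_i^T$. The prior of $x$ is standard normal, and the vector of linear predictors is $\theta(x)=Xv+Ax$. Except in Subsection 5.3 we use these coordinates, in which $\Sigma=I+A^TA$ and $h=\max_ia_i^T\Sigma^{-1}a_i$. Write $\|b\|_\Sigma^2=|b|^2+|Ab|^2$, and fix unit vectors $e,u$ with
$$Ae=\sqrt\Lambda\,u,\qquad A^Tu=\sqrt\Lambda\,e.$$
We assume $\Lambda\ge1$ throughout. Then $nh\ge\operatorname{tr}(A\Sigma^{-1}A^T)\ge1/2$.

Let $\psi=\phi/\Phi$, $g=-\psi'$ and $\bar g(t)=g(|t|)$. These functions act on vectors coordinatewise, and their properties are listed in Appendix A.1. For $w\in[0,\infty)^n$, define
$$s(w)=\min_{b\ne0}\frac{|b|^2+\sum_iw_i(a_i^Tb)^2}{\|b\|_\Sigma^2}.$$
This function is concave and nondecreasing, and $s(Cw+\varepsilon)\le Cs(w)+\varepsilon$ for $C\ge1$ and $\varepsilon\ge0$. Also,
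$$\frac1{1+\Lambda}\le s(w)\le\frac1\Lambda+\sum_iu_i^2w_i ,\tag{2}$$
where the upper bound comes from $b=e$.

The next lemma is standard. Its first part is the missing-information bound of Liu, Wong and Kong (1994). Its second part is familiar from the proximal sampler (Chen et al., 2022).

**Lemma 1.** *Fix $Y$, and let $T_Y=(1-\rho_*(Y))^{-1}$.*

*(a) We have $\operatorname{Var}(a^Tx\mid Y)\le T_Y\,a^T\Sigma^{-1}a$ for all $a$. Moreover, $1/T_Y\le s(w(Y))$, where $w_i(Y)=\mathbb E[g(Y_i\theta_i)\mid Y]$.*

*(b) We have $T_Y\le1+C_P$, where $C_P$ is the Poincaré constant of the posterior law of $\Gamma=\Sigma^{-1/2}A^T(Z-Xv)$.*

*Proof.* The operator $K$ is positive and self-adjoint on mean-zero functions in $L^2(\Pi_Y)$. We first check that its norm is $\rho_*$ (compare Roberts and Rosenthal, 1997). Under (1), $\langle F,K^mF\rangle=O(\rho^m)$ for bounded mean-zero $F$ supported where $M$ is bounded, and such functions are dense. Conversely, the laws of $Z\mid x,Y$ and $Z\mid Y$ are normal laws with covariances $I$ and $I+AA^T$, truncated to the same orthant. The first has a square-integrable density with respect to the second. Hence $K(x,\cdot)$ has one with respect to $\Pi_Y$, and (1) holds with $\rho$ equal to the norm. It follows that
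$$T_Y=\sup_F\frac{\operatorname{Var}F}{\mathbb E\operatorname{Var}(F\mid Z)}.$$

Linear $F$ give the first claim in (a). For the second, take $a=\Sigma b$ and use the Cramér–Rao inequality
$$\operatorname{Var}(b^T\Sigma x)\ge\frac{\|b\|_\Sigma^4}{|b|^2+\sum_iw_i(Y)(a_i^Tb)^2}.$$

For (b), write $\Sigma^{1/2}x=\Gamma+N$, with $N$ standard normal and independent of $Z$. Then $|\nabla_\Gamma\mathbb E(F\mid\Gamma)|^2=|\operatorname{Cov}(F,N\mid\Gamma)|^2\le\operatorname{Var}(F\mid\Gamma)$. Hence $\operatorname{Var}\mathbb E(F\mid\Gamma)\le C_P\,\mathbb E\operatorname{Var}(F\mid\Gamma)$. ∎

**Proposition 2.** *For every design and prior, $\Lambda/n^2\lesssim T\le1+\Lambda$.*

*Proof.* Fact (F1) of Appendix A.2, applied to $Z\mid Y$, gives
$$C_P\le\lambda_{\max}\big(\Sigma^{-1/2}A^T(I+AA^T)A\Sigma^{-1/2}\big)=\Lambda.$$
For the lower bound, draw $x$ from the prior, and let $Y$ be the signs of $\theta(x)$ plus standard normal noise. Given the noise and the part of $x$ orthogonal to $e$, the vector $Y$ reveals only which of at most $n+1$ intervals contains $e^Tx$. A standard normal variable lies within $1/(2n+2)$ of a given set of $n+1$ points with probability at most $0.4$. Therefore $\mathbb E\operatorname{Var}(e^Tx\mid Y)\gtrsim n^{-2}$. Apply Lemma 1(a) with $a=e$. ∎

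This settles the necessity of (B2) for bounded $n$.

## 3 Steering the Posterior with the Responses

Integration by parts gives $\mathbb E(x\mid Y)=A^Tf$, where $f_i=\mathbb E[Y_i\psi(Y_i\theta_i)\mid Y]$. We regard $f_i$ as the force exerted by observation $i$. When $\theta_i$ is nearly deterministic, this force is close to either $\psi(\theta_i)$ or $-\psi(-\theta_i)$. A random response gives intermediate values on average.

For any $f\in\mathbb R^n$, put
$$\theta^f=Xv+AA^Tf,\qquad s_f=s\big(\bar g(\theta^f)\big),\qquad w^f_i=\bar g(\theta_i^f)+\frac{|f_i|}{1+|\theta_i^f|}.$$
Call $f$ *$R$-admissible* if, for each $i$,
$$-\tfrac12\psi(-\theta^f_i)\le f_i\le\tfrac12\psi(\theta^f_i),\qquad\text{and}\qquad |f_i|\le e^{-R}\ \text{ when }|\theta_i^f|>R.$$

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. Suppose that $R\ge C_0\ell$ and $h\le R^{-8}$. If $f$ is $R$-admissible and $s_f\ge1/R$, then $1/T\lesssim s(w^f)$.*

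The proof is in Appendix B.1. By (2), the condition on $s_f$ is automatic when $R\ge1+\Lambda$. For larger $\Lambda$ we maintain it by continuity, working under the hypothesis
$$\lambda:=\Lambda_*^{1/112}\ge C_1\ell^2,\qquad R:=\lambda^{14},\qquad T\le\lambda,\tag{H}$$
where $C_1$ is a sufficiently large absolute constant. Under (H), we have $h\le R^{-8}$ and $\lambda\le2n$, and Proposition 2 gives $\Lambda\lesssim n^3$.

**Corollary 4.** *Assume (H). If $f$ is $R$-admissible, $|f_i|\le8\lambda^{-2}(1+|\theta_i^f|)$ for all $i$, and $s_f\ge\lambda^{-2}$, then $s_f\gtrsim1/\lambda$.*

*Proof.* By Proposition 3, $1/\lambda\le1/T\lesssim s_f+8\lambda^{-2}\le9s_f$. ∎

## 4 Lower Bounds Part I: Centered Priors

**Theorem 5.** *There is an absolute constant $C$ such that the following hold whenever $Xv=0$.*

*(a) If $h\le(\Lambda\ell)^{-C}$, then $T\gtrsim\Lambda/\ell^2$.*

*(b) If $\Lambda_*\ge\ell^C$, then $T\ge\Lambda_*^{1/112}$.*

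We try to move the posterior along $e$ while keeping the forces below a cap. This must eventually fail, and the Lagrange multipliers of the caps then supply a direction of low curvature.

For $0<\kappa\le1$ and $S\ge1$, define the cap
$$\gamma(t)=\frac{\kappa\,\psi(t)}{2\sqrt{1+\psi(t)}}\,e^{-t^2/S^2}.$$
Let $\mathcal C$ be the connected component of $0$ in the compact set
$$\{f:-\gamma(-\theta_i^f)\le f_i\le\gamma(\theta_i^f)\text{ for all }i\}.$$
Its elements are $R$-admissible whenever $R\ge\max(2S^2,C_0)$.

**Lemma 6.** *If $Xv=0$ and $\ell'=1+\log(n\Lambda S/\kappa)$, then*
$$\min_{f\in\mathcal C}s(w^f)\lesssim\frac{\ell'^2}{\kappa\Lambda}+S^{-1/2}.$$

*Proof.* Let $r_0=c\kappa/\sqrt\Lambda$ with $c$ small, and let $\varepsilon=r_0/\sqrt{n\Lambda}$. We need two properties of the cap:
$$-\gamma'(t)\ge c\kappa\Big\{\bar g(t)+\frac{\gamma(t)}{1+|t|}\Big\}-C\kappa S^{-1/2},\qquad \gamma(t)-t\gamma'(t)\le C\ell'\gamma(t)+\varepsilon.\tag{3}$$
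For the first, put $\gamma_1=\psi/(2\sqrt{1+\psi})$. Then
$$-\gamma_1'\asymp g/\sqrt{1+\psi}\gtrsim\bar g+\gamma_1/(1+|t|).$$
The Gaussian factor changes $\bar g$ by $O(S^{-2})$, and its derivative times $\gamma_1$ is $O(S^{-1/2})$. For the second, put $z=t_+^2+t^2/S^2$. Then $\gamma-t\gamma'\le C(1+z)\gamma$ and $\gamma\lesssim\sqrt S\,e^{-z/2}$. Consider the cases $z\le C\ell'$ and $z>C\ell'$ separately.

Let $\sigma$ denote the minimum in the lemma. We may assume that $\sigma$ exceeds a large multiple of $S^{-1/2}$. Writing $x=A^Tf$, define
$$J(r)=\max_{f\in\mathcal C}\big\{r\,e^Tx-|x|^2/2\big\}.$$
This function is convex, and for almost every $r$ we have $J'(r)=e^Tx$ at a maximizer. The segment from $0$ to $r_0u/\sqrt\Lambda$ lies in $\mathcal C$, so $J(r_0)/r_0^2=1/2$. On $\mathcal C$ we have $|x|^2=f^T\theta^f\le n$, so $J(r_1)/r_1^2\le1/4$ at $r_1=4\sqrt n$.

Fix $r\ge r_0$ and a maximizer $f$. For each $i$ at which a constraint is tight, put $t_i=\operatorname{sign}(f_i)\theta_i^f$ and $G_i=-\gamma'(t_i)$, so that $|f_i|=\gamma(t_i)$. Put $G_i=0$ otherwise, and let $G=\operatorname{diag}(G_i)$.

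No direction strictly increases the objective and strictly relaxes all tight constraints to first order, since a short segment in such a direction would lie in $\mathcal C$. By Gordan's alternative, there are $\mu_0\ge0$ and $\mu\in\mathbb R^n$, not both zero, with
$$\mu_0A(re-x)=\mu+AA^TG\mu.$$
Here $\mu$ is supported on the tight constraints and $\mu_if_i\ge0$. The vector $b=\mu_0(re-x)-A^TG\mu$ satisfies $Ab=\mu$. By (3) and the definition of $\sigma$, with $\alpha=c\kappa\sigma$,
$$\alpha|\mu|^2\le|b|^2+\mu^TG\mu=\mu_0\,b^T(re-x).$$
Thus $\mu_0>0$, and we normalize it to 1. Since $b^Te=\mu^Tu/\sqrt\Lambda$ and $b^Tx=\mu^Tf\ge0$, it follows that
$$|\mu|\le\frac r{\alpha\sqrt\Lambda},\qquad\mu^Tf\le\frac{r^2}{\alpha\Lambda}.$$

Because $Xv=0$, we have $Ax=\theta^f$. So, for almost every $r\ge r_0$, the second part of (3) gives
$$2J(r)-rJ'(r)=x^T(re-x)=\sum_i|\mu_i|\{\gamma(t_i)-t_i\gamma'(t_i)\}\le C\ell'\mu^Tf+\varepsilon\sqrt n\,|\mu|\lesssim\frac{\ell'r^2}{\alpha\Lambda}.$$
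The left side equals $-r^3(J/r^2)'$. Dividing by $r^3$ and integrating from $r_0$ to $r_1$ yields $1/4\lesssim\ell'^2/(\alpha\Lambda)$, which is the claim. ∎

*Proof of Theorem 5.* For (a), take $\kappa=1$, $S=\Lambda^2$ and $R=C_0\ell\Lambda^4$. Since $\Lambda\le1/h\le2n$, we have $\ell'\lesssim\ell$. Combine Lemma 6, (2) and Proposition 3.

For (b), suppose that the conclusion fails, so that (H) holds. Take $\kappa=\lambda^{-2}$ and $S=\lambda^4$. The function $s_f$ is continuous on the connected set $\mathcal C$, and is at least $2/\pi$ at $f=0$. By Corollary 4 it omits the interval $[\lambda^{-2},c/\lambda)$. Hence $s_f\ge c/\lambda$ throughout $\mathcal C$. But Lemma 6 provides $f\in\mathcal C$ with $s_f\le s(w^f)\lesssim\lambda^{-2}$, a contradiction. ∎

## 5 Lower Bounds Part II: Arbitrary Prior Means

### 5.1 Necessity of the shrinkage condition

**Theorem 7.** *There is an absolute constant $C$ such that the following hold for every $v$.*

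*(a) If $\Lambda_*\ge\ell^C$, then $T\gtrsim(\log\Lambda_*)^{3/2}$.*

*(b) If $h\le\ell^{-C}$, then $T\gtrsim(\log\Lambda_*)^{1/2}$.*

**Corollary 8.** *Consider a sequence of designs and priors in which either $n$ is bounded or $h\le\ell^{-C}$. Then $\max_Y\rho_*(Y)$ is bounded away from 1 if and only if $\Lambda$ is bounded.*

*Proof.* Sufficiency is in Proposition 2. Suppose that $\Lambda\to\infty$ along a subsequence. Passing to a further subsequence, either $n$ is bounded and Proposition 2 applies, or $n\to\infty$. In the latter case $\Lambda_*\to\infty$ and Theorem 7(b) applies. ∎

*Proof of Theorem 7(b), given (a).* By (a), we may assume that $\Lambda$ is at most a fixed power of $\ell$. After enlarging $C$, we then have $h\le R^{-8}$ for $R=C_0\ell\Lambda$. Since $T\ge1$, we may also assume that $\Lambda$ is large. Put $L=\frac12\sqrt{\log\Lambda}$ and
$$F(t)=\Lambda^{-1/2}\,(1-t^2/L^2)_+^2\int_0^t\bar g .$$
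Then $F'\ge\Lambda^{-1/2}(\bar g-C/L)$.

Let $x$ minimize $|x|^2/2-\sum_i\int_0^{\theta_i(x)}F$, and put $f=F(\theta(x))$. Then $x=A^Tf$. The vector $f$ is $R$-admissible, because $|F|\le\Lambda^{-1/2}\le\psi(L)/2$ and $F$ vanishes outside $[-L,L]$. The second derivative of the objective along $e$ is nonnegative at $x$, so $\sum_iu_i^2F'(\theta_i^f)\le1/\Lambda$. Hence $\sum_iu_i^2w_i^f\lesssim1/L$. Apply (2) and Proposition 3. ∎

### 5.2 Proof of Theorem 7(a)

If $T>\lambda$ there is nothing to prove, so assume (H). Put
$$P=\lambda^{-2},\qquad\kappa=\lambda^{-5},\qquad L=\tfrac12\sqrt{\log\lambda}.$$
We move $\theta$ along $u$ by random steps of rapidly decreasing size. Each coordinate is made to follow its last step of size at least $L/4$, unless it ends outside $[-L,L]$. It is then unlikely to finish near zero. We call $\sum_{i\in B}u_i^2$ the *mass* of a set $B$ of indices.

The following lemma, proved in Appendix B.2, provides a starting point.

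**Lemma 9.** *Under (H), there is an $f$ with $s_f\gtrsim1/\lambda$ such that $|f_i|\le\kappa\Phi(-|\theta_i^f|)$ for all $i$, and $f_i=0$ when $|\theta_i^f|>\lambda$.*

For this $f$, put $\theta^0=\theta^f$ and $q_i=\Phi(\theta_i^0)+f_i/\kappa\in[0,1]$.

*Step 1: scales.* Let $\mathcal I=\{i:u_i^2\ge1/(n\lambda)\}$. Its complement has mass at most $1/\lambda$. For $\zeta\in[0,1)$, put $D_k=n\lambda^{3+\zeta-k}$. For $i\in\mathcal I$, let $k_i\ge1$ be the largest $k$ with $D_k|u_i|\ge L/4$, and put
$$d_i=D_{k_i}|u_i|\in[L/4,\lambda L/4).$$
If $\zeta$ is uniform on $[0,1)$, then so is $\log_\lambda(4d_i/L)$. We can therefore fix $\zeta$ so that
$$\sum_{i\in\mathcal I}\frac{u_i^2}{d_i}\le\frac4{L\log\lambda}.\tag{4}$$
There will be $m=6+\max_{i\in\mathcal I}k_i\lesssim\ell$ moves. Their sizes $r_k$ are independent, and $r_k$ is uniform on $\{jD_k/N:1\le j\le N\}$, where $N=\lceil\lambda^2\rceil$. Set $k_i=\infty$ for $i\notin\mathcal I$.

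*Step 2: forces.* Let $\omega(t)=\min\{1,(1-t)_+\}$ and $\chi(t)=\omega(2|t|/R-1)$. Along with $\theta^k$ we construct a vector of controls $\xi^k$, starting from $\xi^0=0$. During move $k$, for $0\le r\le r_k$, define
$$P_{ik}=P\min\{(k-k_i+1)_+,7\},\qquad L_{ik}=L+|u_i|\sum_{k_i<j\le k}r_j,$$
with $r$ in place of $r_k$ in the sum. Note that $L_{ik}\le4L/3$.

Let $\xi_i(t,r)$ be the point of the interval
$$\big[-P_{ik}\,\omega(-t-L_{ik}),\ P_{ik}\,\omega(t-L_{ik})\big]\tag{5}$$
nearest to $\xi_i^{k-1}+P(\theta_i^{k-1}+ru_i-t)$. This function is nonincreasing in $t$ and $7P|u_i|$-Lipschitz in $r$. Put
$$F_i(t,r)=\chi(t)\big\{\kappa(q_i-\Phi(t))+\xi_i(t,r)\big\},$$
and consider the equation
$$x=A^Tf,\qquad f_i=F_i(\theta_i(x),r).\tag{6}$$
At $r=0$ it is solved by the state before the move.

Every solution satisfies $|f_i|\le8P$ and is $R$-admissible. Indeed, $F_i$ vanishes for $|t|\ge R$, and
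$$F_i(t,r)\le\kappa\Phi(-t)+7P\,1\{t\le2L\}\le\psi(t)/2,$$
because $\psi(2L)\gtrsim\lambda^{-1/2}$. The lower bound is symmetric.

*Step 3: continuation.* The solutions of (6) are the critical points of
$$\Psi_r(x)=|x|^2/2-\sum_i\int_0^{\theta_i(x)}F_i(t,r)\,dt.$$
For almost every $t$,
$$-\partial_tF_i\ge\kappa\chi\phi-16P/R\ge c\kappa\lambda^{-1/2}\bar g-C\lambda^{-16}.$$
Thus $\Psi_r$ is $\lambda^{-7}$-strongly convex with respect to $\|\cdot\|_\Sigma$ on each ball contained in
$$\Omega=\{x:s(\bar g(\theta(x)))>\lambda^{-5/4}\}.$$

By Corollary 4, each solution in $\Omega$ has $s_f\gtrsim1/\lambda$. Since $s(\bar g(\theta(x)))$ is Lipschitz in $x$, a ball of fixed radius about any such solution lies in $\Omega$. Moreover, $\nabla\Psi_r$ is $7P$-Lipschitz in $r$ in the dual norm. We can therefore continue the solution from $r=0$ to $r=r_k$ in small increments, at speed at most $7P\lambda^7$.

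Let $\theta^k$ and $\xi^k$ be the final values, and let $\nu^k=\theta^{k-1}+r_ku-\theta^k$ be the error of the move. Then
$$|\theta^k-\theta^{k-1}|\le7\lambda^5r_k,\qquad|\nu^k|\le8\lambda^5r_k.\tag{7}$$

*Step 4: few coordinates fail to follow.* Fix $k$. Write $r=r_k$ and $\nu=\nu^k$, and let $\Delta$ denote the change during move $k$.

We claim that $\nu_i\Delta\xi_i\ge0$ for all $i$. For $k\le k_i$ this holds because $\xi_i^{k-1}=0$ lies in (5). Suppose that $k>k_i$ and $\nu_i\ge0$. Then $\theta_i^k-L_{ik}\le\theta_i^{k-1}-L_{i,k-1}$, so the upper end of (5) has not decreased, and $\Delta\xi_i\ge0$. The case $\nu_i\le0$ is symmetric.

Since $\nu=A(re/\sqrt\Lambda-\Delta x)$ and $\Delta x=A^T\Delta f$,
$$\nu^T\Delta f=r\,e^T\Delta x/\sqrt\Lambda-|\Delta x|^2\le r^2/(4\Lambda).$$
Next, $\Delta f_i$ differs from $\chi(\theta_i^k)\{\Delta\xi_i-\kappa\Delta\Phi(\theta_i)\}$ by at most $16P|\Delta\theta_i|/R$. Also, $\nu_i\Delta\Phi(\theta_i)\le r^2u_i^2/4$, because $\Delta\theta_i=ru_i-\nu_i$ and $0\le\phi\le1$. Together with (7), these facts give
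$$\sum_i\chi(\theta_i^k)\,\nu_i\Delta\xi_i\le r^2\Big(\frac1{4\Lambda}+\frac\kappa4+C\lambda^{-6}\Big)\le\kappa r^2.\tag{8}$$

Say that $i$ *fails* at move $k$ if $k_i\le k\le k_i+6$, $|\theta_i^k|\le L$ and $|\nu_i^k|\ge1$. In that case (5) contains $\xi_i^{k-1}\pm P$, so the $i$th term of (8) is at least $P$. Hence at most $\lambda^{-3}D_k^2$ indices fail at move $k$. Each has $|u_i|\le\lambda L/D_k$, so their mass is at most $L^2/\lambda$.

Say that $i$ *drifts* if $|\theta_i^m-\theta_i^{k_i+6}|>1$. By (7), $|\theta^m-\theta^{k+6}|\lesssim\lambda^{-2}D_k$. So the drifting indices with $k_i=k$ have mass $O(L^2/\lambda^2)$.

Altogether, the indices that fail, drift or lie outside $\mathcal I$ have mass $O(\ell L^2/\lambda)=O(\lambda^{-1/3})$.

*Step 5: conclusion.* Let $i$ be any other index. Suppose first that $|\nu_i^k|\ge1$ for some $k$ with $k_i\le k\le k_i+6$, and take the last such $k$. Then $|\theta_i^k|>L$, and so $|\theta_i^m|\ge L-L/3-7\ge L/2$. If there is no such $k$, then $|\theta_i^m-\tau_i|\le8$, where
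$$\tau_i=\theta_i^{k_i-1}+u_i(r_{k_i}+\dots+r_{k_i+6}).$$
Consequently, for every outcome of the $r_k$,
$$\sum_iu_i^2\bar g(\theta_i^m)\le C\lambda^{-1/3}+g(L/2)+\sum_{i\in\mathcal I}u_i^2\,g(|\tau_i|-8).$$

The vector $\theta^{k_i-1}$ depends only on earlier moves. Given all step sizes except $r_{k_i}$, the variable $\tau_i$ is therefore uniform on $N\ge d_i$ points with spacing $d_i/N$. The function $g(|t|-8)$ is bounded, unimodal and integrable, so $\mathbb E\,g(|\tau_i|-8)\lesssim1/d_i$. By (4), some outcome has
$$\sum_iu_i^2\bar g(\theta_i^m)\lesssim(\log\lambda)^{-3/2}.$$
The final force vector is $R$-admissible, with $|f_i|\le8P$ and $s_f\ge1/R$. Proposition 3 and (2) complete the proof. ∎

### 5.3 The exponent 3/2 is exact

**Theorem 10.** *For each $a\ge1$ there is a sequence of designs and priors with $p=2$, $\Lambda\to\infty$, $h\le\Lambda^{-a}$ and $n\le\Lambda^{a+6}$, such that $T\lesssim(\log\Lambda)^{3/2}$.*

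These problems eventually satisfy the hypothesis of Theorem 7(a), with $\Lambda_*=\Lambda$. For large $a$ they also satisfy the leverage condition of Theorem 5(a). Replacing their prior mean by zero, with $X$ and $Q$ unchanged, therefore raises $T$ to at least $c\Lambda/\log^2\Lambda$.

*Proof.* We build a likelihood that is curved throughout $[-1,1]$, but is too weak to push the posterior out of that interval.

Let $\varepsilon$ be small, $L=2\sqrt{\log(1/\varepsilon)}$ and $d_k=(1-1/L)^k$. Let $k_*$ be the first $k$ with $d_k\le\varepsilon/16$. Consider the list of location and width pairs
$$(z,\sigma)=\big(\pm(1-d_k),\,d_k/L\big)\quad(0\le k<k_*),\qquad(z,\sigma)=(\pm1,\,\varepsilon/16).$$
Its length is $m=2k_*+2\asymp\log^{3/2}(1/\varepsilon)$. Every width is at least $\varepsilon^2$, and the intervals $[z-\sigma,z+\sigma]$ cover $[-1,1]$. Since $\sum_kd_k/L\le1$, for $t\ge1$ we have
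$$\sum_{(z,\sigma)}\sigma\,\psi\Big(\frac{t-z}\sigma\Big)\le2\psi(L)+\frac\varepsilon8\le\frac\varepsilon4.\tag{9}$$

Let $N=\varepsilon^{-a-5}$. For each pair, include $\lceil N\sigma^2\rceil\le2N\sigma^2$ copies of the row $(1/\sigma,-z/\sigma)$. Take $v=(0,1)^T$ and $Q=\operatorname{diag}(N\varepsilon,q)$.

Fix any $Y$ and let $q\to\infty$. By dominated convergence, the posterior law of $(\beta_1,\sqrt q(\beta_2-1))$ converges, along with its moments, to a product law. The second factor is standard normal. The first has density proportional to $e^{-U}$, where
$$U(t)=\frac{N\varepsilon t^2}2-\sum_i\log\Phi\Big(Y_i\frac{t-z_i}{\sigma_i}\Big).$$

We have $N\varepsilon\le U''\le3mN$ everywhere. The covering property gives $U''\ge g(1)N$ on $[-1,1]$. By (9) and symmetry, $|U'|\ge N\varepsilon/2$ outside $[-1,1]$. Since $\mathbb E\,U'^2=\mathbb E\,U''$,
$$\mathbb P(|t|>1)\le12m/(N\varepsilon^2)\le\varepsilon.$$
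Hence, by (F1), $\operatorname{Var}t\le\mathbb E(1/U'')\lesssim1/N$.

As $q\to\infty$, we have $\operatorname{tr}\{\Sigma\operatorname{Cov}(\beta\mid Y)\}\to\Sigma_{11}\operatorname{Var}t+1\lesssim m$. The vector $\Gamma$ of Lemma 1 is log-concave, being an affine image of a truncated normal vector. The trace of its covariance is at most the trace above. There are finitely many $Y$, so Lemma 1(b) and (F2) give $T\lesssim m$ for large $q$.

Finally, as $q\to\infty$, the limit of $\Lambda$ lies in $[m/\varepsilon,2m/\varepsilon]$ and the limit of $h$ is at most $\varepsilon^{a+1}$. Also, $n\lesssim N$. Let $\varepsilon\to0$, choosing $q$ large for each $\varepsilon$. ∎

# Appendix

## A Useful Results

### A.1 The inverse Mills ratio

The function $g(t)=\psi(t)\{\psi(t)+t\}$ is decreasing, takes values in $(0,1)$, and has $g(0)=2/\pi$ (Horrace, 2015). Hence $\psi$ is decreasing and convex, and $\psi(t)\le1+|t|$. For $t\le0$, $\psi(t)\asymp1+|t|$. For $t\ge0$,
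$$\psi(t)\asymp\phi(t)\asymp(1+t)\Phi(-t),\qquad g(t)\asymp(1+t)\phi(t),\qquad g(t-1)\lesssim e^{-t^2/3}.$$
In particular, if $|t-t'|\lesssim1/(1+|t|)$, then each of $g$, $\bar g$ and $\Phi(-|\cdot|)$ takes comparable values at $t$ and $t'$.

### A.2 Concentration

**(F1)** Let a density be proportional to $e^{-U}$, where $U-\alpha\|\cdot\|^2/2$ is convex for some $\alpha>0$ and some Euclidean norm. Then $\operatorname{Var}F\le\alpha^{-1}\mathbb E\|\nabla F\|_*^2$, and $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2/(2\alpha)}$ for 1-Lipschitz $F$. In one dimension, for smooth $U$, the variance is at most $\mathbb E(1/U'')$ (Brascamp and Lieb, 1976; Bakry, Gentil and Ledoux, 2014).

**(F2)** A log-concave law satisfies $C_P\lesssim\operatorname{tr}\operatorname{Cov}$ (Kannan, Lovász and Simonovits, 1995; Bobkov, 1999).

**(F3)** If $\mu$ is a log-concave law, $W$ is a symmetric convex set and $t\ge1$, then $1-\mu(tW)\le(1-\mu(W))^{(t+1)/2}$ (Lovász and Simonovits, 1993; Guédon, 1999). Consequently, a centered real log-concave variable $V$ with variance at most $\sigma^2$ has $\mathbb Ee^{c|V|/\sigma}\le2$.

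**(F4)** Let $Y$ have independent coordinates in $\{-1,1\}$, and let $Y^{(j)}$ be $Y$ with coordinate $j$ flipped. If $\sum_j\{F(Y)-F(Y^{(j)})\}^2\le\sigma^2$ for all $Y$, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/(2\sigma^2)}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.7).

## B Proofs

### B.1 Proposition 3

Write $t_i=\theta_i^f$. Call $i$ *near* if $|t_i|\le R$, and *far* otherwise. Call $\operatorname{sign}(t_i)$ the *right* response and its negative the *wrong* one, with $\operatorname{sign}(0)=1$.

*Step 1: an auxiliary posterior.* Suppose that $i$ is near or $y$ is right. Let $U_i^y$ be the $C^1$ function that equals $-\log\Phi(yt)$ for $|t-t_i|\le1/R$ and has second derivative $\bar g(t_i)$ elsewhere. If $i$ is far and $y$ is wrong, put $U_i^y(t)=U_i^{-y}(t)-yt$.

All second derivatives lie in $[0,1]$, and for near $i$ they are at least $c\bar g(t_i)$. Moreover, $U_i^+-U_i^-$ is $CR$-Lipschitz. Define
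$$\mu_Y(dx)\propto\exp\Big\{-|x|^2/2-\sum_iU_i^{Y_i}(\theta_i(x))\Big\}dx.$$
For every $Y$, the potential is strongly convex with respect to $\|\cdot\|_\Sigma$, with modulus at least $cs_f-Ce^{-R^2/3}\gtrsim1/R$. By (F1), each $\theta_i$ is sub-Gaussian under $\mu_Y$ with variance proxy $CRh$. Since $A\Sigma^{-1}A^T\le I$, we also have $\operatorname{Var}F(\theta)\lesssim R\,\mathbb E|\nabla F|^2$.

*Step 2: concentration.* Let $m_i(Y)$ be the mean of $\theta_i$ under $\mu_Y$. The ratio $H_j=d\mu_{Y^{(j)}}/d\mu_Y$ is a function of $\theta_j$. It satisfies $|H_j'|\lesssim RH_j$, and $\mathbb EH_j^2\le e^{CR^3h}\lesssim1$ by (F1). For any unit vector $z\in\mathbb R^n$,
$$\Big[\sum_jz_j\{m_i(Y^{(j)})-m_i(Y)\}\Big]^2=\operatorname{Cov}\Big(\theta_i,\sum_jz_jH_j\Big)^2\lesssim Rh\cdot R^3\le R^{-4}.\tag{10}$$
For $q\in[0,1]^n$, draw the $Y_i$ independently with $\mathbb P(Y_i=1)=q_i$, and then draw $x\sim\mu_Y$. By (10), (F4) and Step 1, for every $q$,
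$$\mathbb P_q(|\theta_i-\mathbb E_q\theta_i|>t)\le4e^{-cR^4t^2},\qquad\mathbb E_q|\theta_i-\mathbb E_q\theta_i|\lesssim R^{-2}.\tag{11}$$

*Step 3: matching the mean.* Put $V_i^y=-(U_i^y)'$ and $F_i(q)=\mathbb E_qV_i^{Y_i}(\theta_i)$. Integration by parts gives $\mathbb E_qx=A^TF(q)$. By Brouwer's theorem, some $q$ equals the projection of $q+f-F(q)$ onto $[0,1]^n$. Fix this $q$. Then $F_i<f_i$ implies $q_i=1$, and $F_i>f_i$ implies $q_i=0$.

We claim that $F_i<f_i$ implies $\mathbb E_q\theta_i>t_i$. Suppose instead that $\mathbb E_q\theta_i\le t_i$.

* If $t_i\ge0$, then $V_i^+$ lies above its tangent at $t_i$, which has negative slope. So $F_i\ge\psi(t_i)>f_i$.
* If $t_i<0$, then $V_i^+(t_i)\ge3/4$ and $f_i\le V_i^+(t_i)/2$. As $V_i^+$ is nonincreasing and 1-Lipschitz, (11) gives $F_i\ge V_i^+(t_i)-CR^{-2}>f_i$.

Both cases are contradictory. Symmetrically, $F_i>f_i$ implies $\mathbb E_q\theta_i<t_i$. However,
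$$\sum_i(F_i-f_i)(\mathbb E_q\theta_i-t_i)=|A^T(F-f)|^2\ge0.$$
Therefore $F=f$, and $\mathbb E_q\theta_i=t_i$ for all $i$.

*Step 4: wrong responses.* Let $\epsilon_i$ be the probability that $Y_i$ is wrong. By symmetry, take $t_i\ge0$. Conditioning on $Y_i$ amounts to setting $q_i$ to 0 or 1, so (10) and (11) give $\mathbb E(|\theta_i-t_i|\mid Y_i)\lesssim R^{-2}$.

The function $V_i^+$ is $g(t_i-1/R)$-Lipschitz, and $V_i^+(t_i)=\psi(t_i)\lesssim g(t_i)$. Its conditional mean is thus at most $Cg(t_i-1/R)$. The conditional mean of $V_i^-$ is at most $-c(1+t_i)$ for near $i$, and at most $-1/2$ for far $i$. The equation $F_i=f_i$ now yields $\epsilon_i\lesssim w_i^f$ for near $i$, and $\epsilon_i\lesssim e^{-R}$ for far $i$. Hence
$$\mathbb E_q\,g(Y_it_i-1/R)\lesssim w_i^f+e^{-R}.$$

*Step 5: the true posterior.* Let $b$ attain $s(w^f)$, and let $W_a=\{x:\max_i|\theta_i(x)-t_i|\le a/R\}$. By (11), Step 4, Markov's inequality and $R\ge C_0\ell$, there is a $Y$ in which every far response is right and for which
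$$\mu_Y(W_{1/2})\ge1-e^{-R},\qquad\sum_ig(Y_it_i-1/R)(a_i^Tb)^2\lesssim\sum_i(w_i^f+e^{-R})(a_i^Tb)^2 .$$
For this $Y$, the measures $\Pi_Y$ and $\mu_Y$ are proportional on $W_1$. Put $\eta=1-\Pi_Y(W_{1/2})<1$. The sets $W_a$ are convex and symmetric about $A^Tf$, so (F3) gives
$$\frac1{1-e^{-R}}\ge\frac{\Pi_Y(W_1)}{\Pi_Y(W_{1/2})}\ge\frac{1-\eta^{3/2}}{1-\eta}\ge1+\frac\eta2 .$$
Thus $\eta\lesssim e^{-R}$, and $w_i(Y)\le g(Y_it_i-1/R)+Ce^{-R}$. Lemma 1(a) gives $1/T\lesssim s(w^f)+e^{-R}$. The last term can be absorbed, since $s(w^f)\ge s_f\ge1/R$. ∎

### B.2 Lemma 9

Draw $x'$ from the prior, $Y$ from the model given $x'$, and $x$ from $\Pi_Y$. Write $\theta'=\theta(x')$, $\theta=\theta(x)$ and $D=\max_i|\theta_i-\theta_i'|$.

Given $Y$, the points $x$ and $x'$ are independent draws from $\Pi_Y$. By Lemma 1(a), $\theta_i-\theta_i'$ is then centered and log-concave, with variance at most $2\lambda h$. By (F3), $\mathbb Ee^{cD/\sqrt{\lambda h}}\le2n$. Fix a value of $x'$ for which this bound holds conditionally, and condition on that value from now on. With $\delta=\lambda^{-7}$, hypothesis (H) gives
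$$\mathbb E\big[(1+D)1\{D>\delta\}\big]\le e^{-\lambda^2}.$$

Let $F_i=\mathbb E\,Y_i\psi(Y_i\theta_i)$, so that $\theta^F=\mathbb E\theta$. Put
$$G_i=\mathbb E\,g(Y_i\theta_i'-\delta)\le g(|\theta_i'|-\delta)+\Phi(-|\theta_i'|).$$
Since $\mathbb E\,Y_i\psi(Y_i\theta_i')=\phi(\theta_i')-\phi(\theta_i')=0$, we have
$$|F_i|\le\delta G_i+e^{-\lambda^2},\qquad\mathbb E\,w_i(Y)\le G_i+e^{-\lambda^2}.$$
If $|\theta_i'|\le\sqrt\lambda$, then $G_i\lesssim\bar g(\theta_i')\lesssim\lambda\Phi(-|\theta_i'|)$, and so $|F_i|\lesssim\lambda^{-6}\Phi(-|\theta_i'|)$. Otherwise, $G_i$ and $|F_i|$ are $O(e^{-\lambda/3})$.

Set $f_i=F_i\,1\{|\theta_i'|\le\sqrt\lambda\}$. Because $\Lambda\lesssim n^3$ and $\lambda\ge C_1\ell^2$,
$$|\theta^f-\theta^F|\le C\Lambda\sqrt n\,e^{-\lambda/3}\le\delta.$$
Hence $\max_i|\theta_i^f-\theta_i'|\le3\delta$, and the stated bounds on $f$ follow. Finally, $\mathbb E\,w_i(Y)\lesssim\bar g(\theta_i^f)+e^{-\lambda/3}$. Lemma 1(a) and the concavity of $s$ give
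$$1/\lambda\le\mathbb E\,s(w(Y))\le s(\mathbb E\,w(Y))\lesssim s_f+e^{-\lambda/3},$$
so $s_f\gtrsim1/\lambda$. ∎
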